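# How Much Is an Old Model Worth? Asymptotically Sharp Limits for Monitoring ML API Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

Machine learning (ML) APIs are updated repeatedly, and their old versions are eventually retired. We determine how accurately a user can follow the resulting confusion matrix shifts in real time. We consider a sequence of deterministic classifiers that does not react to the user's queries. Each update changes at most a known fraction $\eta$ of the predictions on a large labeled dataset, and only the latest $W$ versions can be queried. The user knows the initial predictions and makes $N$ queries per update on average. Suppose the number of labels is fixed, $N\ge1/\eta$, $W\le 1/\eta$, and there are at least $1/\eta$ updates. We prove that, as $\eta\to0$, the minimax time-averaged squared Frobenius error is

$$(1+o(1))\,\frac{\eta}{N}\Big(2\ln W+\frac{6}{\pi^2}\ln^2\frac1{\eta W}\Big).$$

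We also extend the formula to smaller budgets and shorter horizons. The lower bound covers all adaptive sampling rules and all estimators. In this minimax sense, adaptivity gives no first-order gain when only the current version is available. It saves one logarithmic factor when all versions remain available.

## 1 Introduction

A commercial prediction API can change without notice. Chen, Cai, Zaharia and Zou [1] documented such changes and proposed measuring them by the shift in the API's confusion matrix on a fixed dataset. Their algorithm, MASA, partitions the data and learns how to divide $N$ queries among the parts. For a fixed API and a partition with positive uncertainty scores, its squared error is within $O(N^{-5/4}\log^{1/4}N)$ of that of the best allocation.

How far can this be improved? The best allocation is itself a weak benchmark, because it does not use the similarity between successive versions. If the API splits every part evenly between two labels, the benchmark error is $1/(2N)$, however few predictions have changed.

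For one update there is an elementary remedy. If the old predictions were stored and at most a fraction $\eta$ changed, averaging paired differences gives error at most $2\eta/N$. Continued monitoring is harder. Stored predictions become stale, and errors in successive differences accumulate. Moreover, a prediction that was not bought before its version was retired can never be obtained.

This paper solves the continued monitoring problem to first order. The results concern a growing number of updates, and use stored predictions and a bound on their rate of change. MASA needs neither input.

**Contributions.** In the model of Section 2, we obtain the following asymptotic results.

1. We prove a lower bound for every monitor on every sufficiently large dataset. It applies whatever partitions, difficulty scores or adaptive rules the monitor uses.
2. We construct a monitor, ROPA, that attains this bound with its leading constant, for every number $W$ of available versions.
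3. We deduce the minimax value of adaptivity and the budget needed for a given error.

**Related Work.**

**Assessing model updates:** MASA builds on adaptive stratified sampling [2]. The fraction of predictions changed by an update is known as churn [3]. Zhang et al. [4] show that retesting flagged items saves a logarithmic factor in measuring regressions. Their target is a nonlinear functional of one update to a randomized model. Ours is a linear functional followed through many updates.

**Estimating slowly varying sequences:** Dharangutte and Musco [5] track matrix traces through consecutive differences. Gokhale, Khodak and Silwal [6] extend this approach to Monte Carlo integration. Their cost is linear in the $L^2$ step sizes, which here means order $\sqrt\eta/\varepsilon^2$ queries per update for error $\varepsilon$, up to logarithms and lower-order terms. The closest work is that of Woodruff, Zhang and Zhang [7], who arrange trace differences in a binary tree and prove lower bounds that match up to logarithms. Related trees appear in [8]. A routine adaptation of the tree gives $O(\eta\ln^2(1/\eta)/N)$ in our setting, so that upper bound should be credited to these works. The new results are the necessity of both logarithms when $W=1$, the removal of one when $W$ is large, and the exact constants and dependence on $W$.

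**Repeated surveys and related tools:** Revisiting part of a sample is classical [9], including designs with gaps between visits [10]. Our lower bound uses the van Trees inequality [11]. Our weights were guided by the duality of flows and potentials in electrical networks [12]. A $\ln^2/\pi^2$ law also occurs in private continual counting [13], where the error comes from added noise.

## 2 The API Shift Monitoring Problem

**Versions and shifts.** Let $D$ be a finite dataset with known labels $y(x)\in[L]$. The API has versions $\hat y_0,\dots,\hat y_T:D\to[L]$, fixed before monitoring begins. The sequence is *admissible* if

$$\Pr_{x\sim D}[\hat y_t(x)\ne\hat y_{t-1}(x)]\le\eta\qquad(1\le t\le T).$$

Set $\hat y_t=\hat y_0$ for $t<0$. Let $e_t(x)$ be the $L\times L$ matrix with a single 1, in position $(y(x),\hat y_t(x))$. We call such a matrix a *matrix unit*. The confusion matrix is $C_t=\mathbb E_x e_t(x)$, and the shift is $\Delta C_t=C_t-C_0$. All matrix norms are Frobenius norms.

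**Monitors.** A monitor knows $D$, $\hat y_0$ and all parameters. In round $t$ it may adaptively query values $\hat y_s(x)$ with $t-W<s\le t$. It then reports $\Delta\hat C_t$. It has *budget* $N>0$ if its expected total number of queries is at most $NT$ on every admissible sequence. Its loss is

$$\mathcal L=\frac1T\sum_{t=1}^T\mathbb E\|\Delta\hat C_t-\Delta C_t\|^2 .$$

Write $\mathcal L^*$ for the minimax loss over admissible sequences, maximized over datasets with $L$ labels.

**Time scales.** Define

$$b=\max\{1,(N\eta)^{-1/2}\},\qquad B=\min\{T,1/\eta\},\qquad \Lambda=\ln(B/b).$$

Informally, changes over fewer than $b$ rounds are too small to matter. After $B$ rounds, either monitoring has ended or every prediction may have changed. Our asymptotics are as $\Lambda\to\infty$. The window $W$ divides this range of scales in two:

$$\tilde W=\min\{B,\max\{b,W\}\},\quad \Lambda_1=\ln\frac{\tilde W}b,\quad \Lambda_2=\ln\frac B{\tilde W},\quad \Phi=2\Lambda_1+\frac6{\pi^2}\Lambda_2^2 .$$

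Note that $\Phi\ge\Lambda$ when $\Lambda\ge2$. We will show that $\mathcal L^*=(1+o(1))\,\eta\Phi/N$ for fixed $L\ge2$.

## 3 ROPA: Rotating Panel Assessment

ROPA has two components. Panels revisited at many different periods estimate the average shift over the last $R$ rounds. Follow-up queries, made only on points seen to change, then bring this average up to date.

### 3.1 Rotating Panels

A *sample of rate $\rho$* consists of a Poisson($\rho$) number of independent uniform points of $D$. Write $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$. For such a sample $P$ and a matrix-valued function $Y$, possibly randomized independently at each sampled point,

$$\mathbb E\Big[\frac1\rho\sum_{x\in P}Y(x)\Big]=\mathbb EY,\qquad \operatorname{Var}\Big[\frac1\rho\sum_{x\in P}Y(x)\Big]=\frac{\mathbb E\|Y\|^2}{\rho}.\tag{1}$$

Set

$$k=\lceil b\rceil,\quad H=\lceil B\rceil,\quad R=\max\big\{k,\min\{W,\lfloor Be^{-\Lambda^{1/3}}\rfloor\}\big\},\quad d_0=R/\Lambda^2 .$$

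For each period $1\le d<H$ and each residue $v$ modulo $d$, draw once a *panel* $P_{d,v}$ of rate

$$\rho_d=\kappa/\max\{d,\sqrt{dd_0}\}.$$

Here $\kappa$ is chosen so that $\sum_{d=1}^{H-1}\rho_d=N(1-2\Lambda^{-1/2})$. This panel is queried in every round congruent to $v$ modulo $d$. Each round $v$ also queries a fresh sample $F_v$ of rate $\rho_0=N\Lambda^{-1/2}$. All samples are independent.

Fix a reporting round $t$, and say that version $t-a$ has *age* $a$. Write

$$g_a(x)=e_{t-a}(x)-e_0(x),\qquad G_a=\mathbb E_xg_a(x),\qquad \bar G_u=\frac1u\sum_{a=0}^{u-1}G_a .$$

The target is $G_0$. Admissibility gives

$$\mathbb E_x\|g_a-g_u\|^2\le2\eta|a-u|.\tag{2}$$

### 3.2 Combining the Panels

A panel of period $d$ measures differences $G_a-G_{a+d}$. We combine these using a unit flow from the present into the past. For integers $0\le a<u$, let

$$w(a,u)=\int_a^{a+1}\!\!\int_u^{u+1}K(\mu,\nu)\,d\nu\,d\mu,\qquad K(\mu,\nu)=\frac3{\pi^2}\,\frac{\ln(\nu/\mu)}{(\nu-\mu)^2}.$$

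Put $w_d(a)=w(a,a+d)$ for $0\le a<H-d$, and $f(a)=\sum_{u\ge H}w(a,u)$ for $0\le a<H$. Both are zero elsewhere.

**Lemma 1.** *The weights have the following properties.*

*(a) For any matrices $X_a$, we have $X_0=\sum_{d,a}w_d(a)(X_a-X_{a+d})+\sum_af(a)X_a$.*

*(b) On $a\ge0$, $w_d(a)$ is nonincreasing and is $O\big(d^{-2}\ln(1+\frac d{a+1})\big)$.*

*(c) $d^2\sum_aw_d(a)^2\le\frac3{\pi^2d}+O(d^{-2})$ and $\sum_af(a)^2=O(1/H)$.*

Let $\bar w_d(a)=\frac1R\sum_{j=0}^{R-1}w_d(a-j)$, and define $\bar f$ likewise. By (1) and part (a), an unbiased estimator of $\bar G_R$ is

$$U=\sum_{d=1}^{H-1}\sum_{a\ge0}\frac{\bar w_d(a)}{\rho_d}\sum_{x\in P_{d,t-a}}\big(g_a(x)-g_{a+d}(x)\big)+\sum_{a=0}^{t-1}\frac{\bar f(a)}{\rho_0}\sum_{x\in F_{t-a}}g_a(x).\tag{3}$$

Apart from $\hat y_0$, it uses only predictions bought while their version was current.

### 3.3 Follow-up Queries

If $R=k$, there are no follow-up queries and we set $V=0$. Otherwise $R\le W$. Let $\omega(u)=1/(u(u+1))$ for $k\le u<R$, and $\omega(u)=0$ elsewhere. Telescoping the running averages gives

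$$\bar G_k-\bar G_R=\sum_{0\le a<u}\omega(u)(G_a-G_u).\tag{4}$$

Fix a point $x$ and a reference age $j$. Call an age $a$ *active* if $g_a(x)\ne g_j(x)$. Two inactive ages carry the same prediction. Every nonzero difference can therefore be assigned to an active endpoint. Suppressing $x$, define for $0\le a<R$

$$Y_{j,a}=\mathbf 1\{a\text{ active}\}\Big[\sum_{u>a,\ u\text{ inactive}}\omega(u)(g_a-g_u)+\omega(a)\sum_{0\le a'<a}(g_{a'}-g_a)\Big].\tag{5}$$

**Lemma 2.** *For every $x$ and $j$,*

$$\sum_{a<R}Y_{j,a}=\sum_{a<u}\omega(u)(g_a-g_u),\qquad \sum_{a<R}\|Y_{j,a}\|^2\le2\sum_{m=1}^{R-1}\frac{\mathbf 1\{g_m\ne g_{m-1}\}}{\max\{m,k\}} .$$

The panel $P_{j-a,t-a}$ is queried at ages $j$ and $a$, so it reveals at no extra cost whether $a$ is active. When it is, we estimate (5) from a few random lags. Let

$$Z=\sum_{i=1}^{R-1}\frac1{\max\{i,k\}},\qquad q(i)=\frac1{Z\max\{i,k\}}\quad(1\le i<R),\qquad Q=\lceil\Lambda^2\rceil .$$

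Let $Y_{j,a,i}$ collect the terms of (5) with $u=a+i$ or $a'=a-i$. Let $\hat Y_{j,a}$ be the average of $Y_{j,a,i}/q(i)$ over $Q$ independent lags $i\sim q$. Finally, let $\mathcal J$ be the set of integers in $[\Lambda^4R,\,B/\Lambda^4]$, and put $N'=\sum_{j\in\mathcal J}\rho_j$. An unbiased estimator of (4) is

$$V=\frac1{N'}\sum_{j\in\mathcal J}\sum_{a<R}\frac{\rho_j}{\rho_{j-a}}\sum_{x\in P_{j-a,t-a}}\hat Y_{j,a}(x).\tag{6}$$

### 3.4 The Monitoring Algorithm

> **Algorithm 1: ROPA.** Draw the panels. In each round $v=1,\dots,T$:
>
> 1. Query version $v$ on $F_v$ and on $P_{d,v}$ for every $1\le d<H$.
> 2. If $R>k$, flag each $x\in P_{d,v}$ with $d\le B/\Lambda^4$ and $\hat y_v(x)\ne\hat y_{v-d}(x)$.
> 3. For each flag, draw $Q$ independent lags $i\sim q$. Query $\hat y_{v-i}(x)$ now, and schedule $\hat y_{v+i}(x)$ for round $v+i$. Skip versions outside $[1,T]$.
> 4. Make the queries scheduled for this round.
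> 5. Report $U+V$, computed from (3) and (6) with $t=v$.

**Theorem 3.** *There is an absolute constant $c$ such that, if $\Lambda\ge c$, ROPA has budget $N$ and satisfies*

$$\mathbb E\|\Delta\hat C_t-\Delta C_t\|^2\le(1+c\Lambda^{-1/4})\,\frac{\eta\Phi}N$$

*for every dataset, every admissible sequence and every round $t$.*

The same panel queries serve both components. Each component thus uses almost the entire budget, which is why the two terms of $\Phi$ simply add.

## 4 Limits on Any Monitor

**Theorem 4.** *For each $L\ge2$ there is a constant $c_L$ with the following property. Suppose $\Lambda\ge c_L$ and $|D|$ is sufficiently large in terms of $\eta,N,T,W,L$. Then for every monitor with budget $N$, there is an admissible sequence on which*

$$\mathcal L\ge(1-c_L\Lambda^{-1/4})\,\frac{\eta\Phi}N .$$

The dataset is otherwise arbitrary, and the monitor may depend on it in any way. In particular, the bound covers MASA with partitions rebuilt in every round from all earlier answers.

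**The value of adaptivity.** Call a monitor *nonadaptive* if its set of queries does not depend on the answers it receives.

**Corollary 5.** *For fixed $L\ge2$ and any $W$, the minimax loss of nonadaptive monitors is $(6/\pi^2+o(1))\,\eta\Lambda^2/N$ as $\Lambda\to\infty$.*

Adaptivity therefore improves the minimax loss by a factor $1+o(1)$ when $W=1$. When $W\ge B$, the factor is $(3/\pi^2+o(1))\Lambda$.

**The budget for a target error.**

**Corollary 6.** *Fix $L\ge2$, let $T\ge1/\eta$, and let $\Gamma=\ln(1/\max\{\eta,\varepsilon\})\to\infty$. The infimum of the budgets with $\mathcal L^*\le\varepsilon^2$ is as follows.*

| Available versions | Queries per update |
|---|---|
| $W=1$ | $(6/\pi^2+o(1))\,\eta\,\Gamma^2/\varepsilon^2$ |
| $W\ge1/\eta$ | $(2+o(1))\,\eta\,\Gamma/\varepsilon^2$ |

**How long old versions must be kept.** Suppose $N,T\ge1/\eta$. A window $W=\lceil\eta^{-\gamma}\rceil$ with fixed $0<\gamma<1$ multiplies the minimax loss for $W=1$ by only $(1-\gamma)^2+o(1)$. The single-logarithm rate is reached exactly when $W\ge\eta^{-1}\exp(-O(\sqrt{\ln(1/\eta)}))$.

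## 5 Conclusion

We determined the asymptotic minimax error of monitoring API shifts under bounded churn. Time scales inside the provider's retention window contribute a logarithm, and those outside it contribute a squared logarithm.

The results have limits. They concern worst-case sequences and large datasets, so they do not conflict with MASA's measured savings on particular APIs. Our error terms decay slowly, and we make no empirical claim for ROPA. Unknown churn, randomized predictions, providers that react to queries, and simultaneous accuracy in all rounds are not covered.

## Appendix A: Proofs

**Outline.** Section A.1 collects the tools. Sections A.2–A.4 analyze ROPA, Section A.5 proves the lower bound, and Section A.6 proves the corollaries. Throughout, $\Lambda$ is sufficiently large and $\xi=\Lambda^{-1/4}$. Implicit constants are absolute unless marked with $L$.

### A.1 Useful Lemmas

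The substitutions $\mu=d/(r-1)$ and $r=1/s$ give

$$\frac1d\int_0^\infty\ln^2\Big(1+\frac d\mu\Big)d\mu=\int_1^\infty\frac{\ln^2r}{(r-1)^2}dr=\int_0^1\frac{\ln^2s}{(1-s)^2}ds=\sum_{n\ge1}\frac2{n^2}=\frac{\pi^2}3.\tag{7}$$

The first lemma controls correlations between repeated visits to one point.

**Lemma 7.** *Let $(c_n)$ be nonnegative, finitely supported and unimodal, and let $(E_n)$ be matrix units. Then*

$$\Big\|\sum_nc_n(E_n-E_{n+1})\Big\|^2\le\sum_nc_n^2\|E_n-E_{n+1}\|^2 .$$

*Proof.* Let $c^*$ be the largest $c_n$ with $E_n\ne E_{n+1}$, or zero if there is none. The sum inside the norm equals $\int_0^{c^*}\sum_{n:c_n>\tau}(E_n-E_{n+1})\,d\tau$. Each set $\{n:c_n>\tau\}$ is an interval. The integrand therefore telescopes and has norm at most $\sqrt2$. So the left side is at most $2(c^*)^2$, which is at most the right side. ∎

The second is a directional form of the van Trees inequality [11].

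**Lemma 8.** *Let $\theta$ have independent coordinates with density $\delta^{-1}\cos^2(\pi\theta_j/2\delta)$ on $[-\delta,\delta]$. Given an independent random seed, suppose the data take finitely many values, with probabilities $p_\theta$ that are positive and smooth in $\theta$. Let $\psi(\theta)$ be affine, and let $\partial$ denote differentiation along a fixed vector $h$. Then every bounded estimator satisfies*

$$\mathbb E(\hat\psi-\psi)^2\ge\frac{(\partial\psi)^2}{\mathbb E(\partial\ln p_\theta)^2+\pi^2|h|^2/\delta^2}.$$

*Proof.* The prior density $\varphi$ vanishes on the boundary. Integration by parts gives $\mathbb E[(\hat\psi-\psi)(\partial\ln p_\theta+\partial\ln\varphi)]=\partial\psi$. The two scores are orthogonal, because the first has mean zero given $\theta$. Also $\mathbb E(\partial\ln\varphi)^2=\pi^2|h|^2/\delta^2$. Apply Cauchy–Schwarz. ∎

### A.2 Proof of Lemma 1

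(a) For each integer $m\ge1$, substituting $\nu=r\mu$ and using (7) gives

$$\sum_{a<m\le u}w(a,u)=\frac3{\pi^2}\int_1^\infty\frac{\ln r}{(r-1)^2}\int_{m/r}^m\frac{d\mu}\mu\,dr=1 .$$

The claimed identity involves only $X_0,\dots,X_{H-1}$, so we may set $X_u=0$ for $u\ge H$. Its right side then becomes

$$\sum_{a<u}w(a,u)\sum_{a<m\le u}(X_{m-1}-X_m)=\sum_{m=1}^H(X_{m-1}-X_m)=X_0 .$$

(b) Monotonicity follows from $K(\mu+1,\nu+1)\le K(\mu,\nu)$. For $d\ge2$, we have $d-1\le\nu-\mu\le d+1$ on the region of integration. Hence

$$w_d(a)\le\frac3{\pi^2(d-1)^2}\int_a^{a+1}\ln\Big(1+\frac{d+1}\mu\Big)d\mu.\tag{8}$$

The integral is at most $1+\ln(d+2)$ for $a=0$, and at most $4\ln(1+\frac d{a+1})$ for $a\ge1$.

For $d=1$, the first display in (a) gives $w_1(0)\le1$. For $a\ge1$, the inequality $K\le1/(\mu(\nu-\mu))$ gives $w_1(a)\le(2\ln2)/a$.

(c) For $d\ge2$, Jensen's inequality with (7) and (8) gives

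$$\sum_aw_d(a)^2\le\frac{3(d+1)}{\pi^2(d-1)^4}.$$

For $d=1$ the sum is $O(1)$ by (b). Finally, $f(a)$ is the integral over $\mu\in[a,a+1]$ of

$$\int_H^\infty K(\mu,\nu)\,d\nu=\frac3{\pi^2}\Big[\frac{\ln(H/\mu)}{H-\mu}+\frac1\mu\ln\frac H{H-\mu}\Big].$$

By (7), the square of each term in brackets integrates over $(0,H)$ to $\pi^2/(3H)$. Jensen's inequality gives $\sum_af(a)^2=O(1/H)$. ∎

### A.3 Proof of Lemma 2

Consider a pair $a<u$. If $u$ is active, the pair is counted in $Y_{j,u}$. If $u$ is inactive and $a$ is active, it is counted in $Y_{j,a}$. Otherwise $g_a=g_u$. This proves the identity.

For the inequality, let $a$ be active. Let $E$ and $E^\circ$ be the matrix units at ages $a$ and $j$. Then

$$Y_{j,a}=\alpha_a(E-E^\circ)+\gamma_a(E'-E),$$

where

$$\alpha_a=\sum_{u>a,\ u\text{ inactive}}\omega(u),\qquad \gamma_a=\omega(a)\,\#\{a'<a:g_{a'}\ne g_a\},$$

and $E'$ is an average of matrix units different from $E$. The second term is absent if $\gamma_a=0$. Both differences have squared norm at most 2. Their inner product is $-1-\langle E^\circ,E'\rangle<0$. Hence $\|Y_{j,a}\|^2\le2\alpha_a^2+2\gamma_a^2$.

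We charge these terms to ages $1\le m<R$ with $g_m\ne g_{m-1}$. Write $m_k=\max\{m,k\}$, and note that $\sum_{u\ge m}\omega(u)\le1/m_k$.

- If $\alpha_a\ne0$, charge $\alpha_a^2$ to the least inactive age $m>a$. Then $\alpha_a\le1/m_k$, and at most $m$ ages are charged to $m$. The total charge is at most $1/m_k$.
- If $\gamma_a\ne0$, charge $\gamma_a^2$ to the least $m$ with $g_m=\dots=g_a$. Then $m\ge1$ and $\gamma_a\le m\,\omega(a)$. The total charge is at most $m^2\sum_{a\ge m}\omega(a)^2\le1/m_k$.

Charges of the first kind go to inactive ages, and those of the second kind go to active ages. No age receives both, and the inequality follows. ∎

### A.4 Proof of Theorem 3

**Parameters.** Let $\ell=\ln(B/R)$. The definition of $R$ gives

$$\Lambda^{1/3}\le\ell\le\max\{\Lambda_2,\Lambda^{1/3}+1\}.\tag{9}$$

The sum $\sum_{d=1}^{H-1}1/\max\{d,\sqrt{dd_0}\}$ lies between $\ell$ and $3+\ln(H/d_0)=\ell+O(\ln\Lambda)$. Therefore

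$$\kappa=(1+O(\xi))N/\ell .$$

If $R>k$, then $R\le\tilde W$. In that case

$$Z\le1+\ln(R/k)\le1+\Lambda_1,\qquad N'=\kappa(\ell-O(\ln\Lambda))=(1+O(\xi))N .$$

**Budget.** Step 1 costs $N(1-\Lambda^{-1/2})$ per round in expectation. A visited point is flagged with probability at most $\eta B/\Lambda^4\le\Lambda^{-4}$. The flags of one round thus cost at most $2QN\Lambda^{-4}\le N\Lambda^{-1/2}$ in expectation.

Every lag is less than $R\le W$, so all queries are permitted. Estimator (6) uses only versions up to $t$, and these queries have been made by round $t$.

**Bias.** We have $\mathbb E(U+V)=\bar G_k$ and $\|G_0-G_a\|\le\sqrt2\,\eta a$. The squared bias is at most $\eta^2(k-1)^2/2$. Since $k-1\le(N\eta)^{-1/2}$, this is at most $\eta/(2N)$.

**Variance of $U$.** We have

$$\bar w_d(a)-\bar w_d(a-1)=\frac{w_d(a)-w_d(a-R)}R.$$

By Lemma 1(b), this is nonnegative for $a<R$ and nonpositive for $a\ge R$. So $\bar w_d$ is unimodal, as is its restriction to any residue class. By (1), Lemma 7 and (2), the contribution of the panel $P_{d,t-r}$ to $U$ has variance at most

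$$\frac{2\eta d}{\rho_d}\sum_{n\ge0}\bar w_d(r+nd)^2\qquad(0\le r<d).\tag{10}$$

The samples are independent, so their variances add. We treat three groups.

*Periods $d\ge d_0$.* Jensen's inequality gives $\sum_a\bar w_d(a)^2\le\sum_aw_d(a)^2$. By Lemma 1(c), these periods contribute at most

$$\frac{2\eta}\kappa\sum_{d_0\le d<H}\Big(\frac3{\pi^2d}+O(d^{-2})\Big)\le\frac{6\eta}{\pi^2\kappa}\big(\ell+O(\ln\Lambda)\big).$$

*Periods $d<d_0$.* Integrating the bound in Lemma 1(b) gives, for $m\ge1$,

$$\sum_{a<m}w_d(a)=O\big(d^{-2}\,[\,m\ln(1+d/m)+d\ln(1+m/d)\,]\big).\tag{11}$$

Taking $m=H$, we obtain

$$\sum_a\bar w_d(a)^2\le\frac1R\Big(\sum_aw_d(a)\Big)^2=O\Big(\frac{\ln^2(eH/d)}{Rd^2}\Big).$$

These periods contribute

$$O\Big(\frac{\eta\sqrt{d_0}}{\kappa R}\sum_{1\le d<d_0}\frac{\ln^2(eH/d)}{\sqrt d}\Big)=O\Big(\frac{\eta d_0\Lambda^2}{\kappa R}\Big)=O(\eta/\kappa).$$

*Fresh samples.* We have $\mathbb E\|g_a\|^2\le2\min\{1,\eta T\}=2\eta B$ and $\sum_a\bar f(a)^2=O(1/H)$. They contribute $O(\eta/\rho_0)=O(\eta\sqrt\Lambda/N)$.

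Together with (9), these bounds give

$$\operatorname{Var}U\le(1+O(\xi))\frac\eta N\Big(\frac6{\pi^2}\Lambda_2^2+O(\Lambda^{2/3})\Big).\tag{12}$$

Since $\Phi\ge\Lambda$, this proves the theorem when $R=k$. Assume from now on that $R>k$.

**Variance of $V$.** Averaging over the lags gives

$$\mathbb E\|\hat Y_{j,a}\|^2\le\mathbb E\|Y_{j,a}\|^2+\frac1Q\sum_i\frac{\mathbb E\|Y_{j,a,i}\|^2}{q(i)} .$$

By Lemma 2, the first terms sum over $a$ to at most $2\eta Z$.

For the second terms, each $Y_{j,a,i}$ contains at most two pairs of ages, and each pair $a<u$ occurs at most once. For $u\ge k$ we have $1/q(u-a)\le Zu$. By (2), the second terms sum to at most

$$\frac2Q\sum_{k\le u<R}u\cdot\omega(u)^2\cdot2\eta u\cdot Zu\le\frac{4\eta Z^2}Q=O(\eta).$$

The panels in (6) are distinct for distinct $(j,a)$, because their periods exceed $R$. Also $\rho_{j-a}\ge\rho_j$. Thus (1) gives

$$\operatorname{Var}V\le\frac{2\eta Z+O(\eta)}{N'}\le(1+O(\xi))\frac\eta N\big(2\Lambda_1+O(1)\big).\tag{13}$$

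**Covariance.** Let $U'$ be the contribution to $U$ of the panels $P_{d,t-r}$ with $d\ge\Lambda^4R/2$ and $0\le r<R$. These include every panel used by $V$. So $U-U'$ is independent of $V$.

For such $d$ and $r$, (11) with $m=R$ gives $\bar w_d(r)=O(\Lambda/d^2)$. For $n\ge1$, Lemma 1(b) gives $\bar w_d(r+nd)\le w_d(nd-R)=O(1/(nd^2))$. By (10),

$$\operatorname{Var}U'=O\Big(\frac{\eta R\Lambda^2}\kappa\sum_{d\ge\Lambda^4R/2}d^{-2}\Big)=O\Big(\frac\eta{N\Lambda}\Big).$$

By (13) and Cauchy–Schwarz, the covariance of $U$ and $V$ is $O(\eta/N)$.

Adding the squared bias, (12), (13) and twice the covariance gives at most $(1+O(\xi))(\eta/N)(\Phi+O(\Lambda^{2/3}))$. Since $\Phi\ge\Lambda$, the theorem follows. ∎

### A.5 Proof of Theorem 4

We construct a random sequence of versions. We then bound the information that one query supplies, summed over all later reporting rounds.

We may assume that $W\le T$, that no query is repeated, and that $\hat C_t=C_0+\Delta\hat C_t$ is a probability matrix. The last assumption is harmless because projection onto this convex set cannot increase the loss. Set

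$$\delta=\frac1\Lambda,\qquad\lambda=\frac{2\eta}{1+2\delta},\qquad n=\lceil\Lambda^2b\rceil,\qquad\beta=\frac{3\Lambda_2}{\pi^2}.$$

The choice of $\beta$ ensures that

$$\Lambda_1+\beta\Lambda_2=\Lambda_1+\frac{\pi^2}3\beta^2=\frac\Phi2 .\tag{14}$$

**Step 1: the random API.** Divide the positive integers into consecutive blocks of length $n$. For each class $i$ and each block meeting $[1,T]$, draw an independent parameter from the density in Lemma 8. Write $\theta_{i,s}$ for the parameter of the block containing $s$.

Each point $x$ of class $i$ has a state $z_s(x)\in\{\pm1\}$, with $z_0(x)=1$. The API predicts $i$ in state $1$, and a fixed label $i'\ne i$ in state $-1$. At update $s$, the state is kept with probability $1-\lambda$. Otherwise it is redrawn with mean $\theta_{i,s}$. Given $\theta$, the points evolve independently. The mean state in class $i$ is

$$m_{i,t}=(1-\lambda)^t+\sum_{s=1}^t\lambda(1-\lambda)^{t-s}\theta_{i,s}.$$

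An update changes a point with probability at most $\lambda(1+\delta)/2<\eta$. By Hoeffding's inequality, the sequence is admissible except with probability exponentially small in $|D|$. On any sequence, the monitor makes at most $|D|T$ queries and has loss at most 2.

Write $o_D(1)$ for terms that vanish as $|D|\to\infty$, uniformly over datasets and monitors. The expected number of queries is then at most $NT+o_D(1)$. It also suffices to bound the expected loss under this random API.

Let $p_i$ be the fraction of points in class $i$, ignoring empty classes. Put $\hat m_{i,t}=((\hat C_t)_{ii}-(\hat C_t)_{ii'})/p_i$. Since $\mathbb E\|C_t-\mathbb E[C_t\mid\theta]\|^2\le1/|D|$, we have

$$\mathbb E\|\hat C_t-C_t\|^2\ge\frac12\sum_ip_i^2\,\mathbb E(\hat m_{i,t}-m_{i,t})^2-o_D(1).\tag{15}$$

**Step 2: a direction for each round.** For integers $a$, define

$$\phi(a)=\begin{cases}1/(a+1),&n\le a\le\min\{W-1,\delta B\},\\ \beta/(a+1),&\max\{n,\Lambda W\}\le a\le\delta B,\\ 0,&\text{otherwise.}\end{cases}$$

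For $\delta B<t\le T$, let $h_t(s)$ be the minimum of $\phi(t-s'+1)$ over $s'$ in the block of $s$. Then $h_t$ is constant on blocks, and $0\le h_t(s)\le\phi(t-s+1)$. Let $\partial_{i,t}$ denote differentiation of the class-$i$ parameters in direction $h_t$.

Consider either range $[A,A']$ in the definition of $\phi$. Take the blocks whose values of $a=t-s+1$ all lie in this range. Their largest values $a_1<\dots<a_r$ are spaced $n$ apart, with $a_1+1\le3A$ and $a_r+n>A'$. Hence

$$\sum_{j=1}^r\frac n{a_j+1}\ge\ln\frac{A'}{3A}.$$

This also holds if no block fits, since then $A'<3A$.

If $\Lambda_1>0$, the logarithm for the first range is at least $\Lambda_1-O(\ln\Lambda)$. If $\Lambda_2>0$, that for the second is at least $\Lambda_2-O(\ln\Lambda)$. Both ranges always contribute nonnegative amounts. Using (14) and $1+\beta=O(\sqrt\Phi)$, we get

$$\sum_sh_t(s)\ge\Lambda_1+\beta\Lambda_2-O((1+\beta)\ln\Lambda)\ge(1-O(\xi))\frac\Phi2 .$$

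On the support of $h_t$ we have $(1-\lambda)^{t-s}\ge1-\lambda\delta B\ge1-2\delta$. Therefore

$$\partial_{i,t}m_{i,t}\ge S:=(1-O(\xi))\,\eta\Phi .\tag{16}$$

Counting backward from $t$, the $j$th nonzero block value of $h_t$ is at most $\max\{1,\beta\}/(jn)$. Since $b^2\ge1/(N\eta)$, the prior term in Lemma 8 is at most

$$J=O(\Lambda^2\Phi/n^2)=O(N\eta\Phi/\Lambda^2).\tag{17}$$

**Step 3: the information in one query.** We give the monitor extra information. Any query on $x$ in round $v$ now reveals $z_s(x)$ for all available versions $s$.

Let $u$ be the last round in which $x$ was queried, or $0$ if there is none. The latest known state of $x$ is $z_u(x)$. Put $v'=v-W+1$. In chronological order, the new observations are:

- one *jump* from time $u$ to time $v'$, if $u<v'$;
- the *single steps* from $s-1$ to $s$, for $\max\{u,v'\}<s\le v$.

Condition on $\theta$ and all earlier observations. By the Markov property and the independence of the points, each new observation is a Bernoulli variable recording whether the state changed. The monitor's choices contribute no factor depending on $\theta$ to the likelihood. The scores of successive observations are thus martingale differences, and their Fisher informations add.

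An observation in class $i$ with change probability $p$ contributes $(\partial_{i,t}p)^2/(p(1-p))$ in direction $\partial_{i,t}$. It contributes nothing for other classes. We now sum this quantity over reporting rounds $t\ge v$.

*Single steps.* Here $p=\lambda(1-z_{s-1}\theta_{i,s})/2$. Since $\lambda\le2e^{-\Lambda}$, the information is at most $(1+O(\delta))\,\eta\,h_t(s)^2$. For each $a$, at most $\min\{a,W\}$ pairs $(t,s)$ satisfy $t\ge v\ge s>v'$ and $t-s+1=a$. The total is at most

$$(1+O(\delta))\,\eta\sum_a\min\{a,W\}\,\phi(a)^2\le(1+O(\delta))\,\eta\,(\Lambda_1+\delta\beta^2).$$

*The jump.* Conditioning on the last redraw gives

$$p=\sum_{s=u+1}^{v'}\lambda(1-\lambda)^{v'-s}\,\frac{1-z_u\theta_{i,s}}2 .$$

Let $d=\min\{v'-u,\lfloor\delta B\rfloor\}\ge1$. Then $\lambda d/2\le\delta$, and

$$(1-\delta)(1-2\delta)\frac{\lambda d}2\le p\le\frac{1+\delta}2.$$

By concavity, $p(1-p)\ge(1-O(\delta))\lambda d/2$.

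Every $s$ in the sum has $t-s+1\ge W$, so only the second range of $\phi$ matters. Also, only the last $d$ values of $s$ can have $h_t(s)\ne0$. Hence

$$|\partial_{i,t}p|\le\frac{\lambda\beta}2\sum_{j=1}^d\frac1{t-v'+j+1}\le\frac{\lambda\beta}2\ln\Big(1+\frac d{t-v'+1}\Big).$$

By (7), the squared logarithms sum over $t\ge v$ to at most $\pi^2d/3$. The total information of the jump is therefore at most

$$(1+O(\delta))\,\eta\,\frac{\pi^2}3\beta^2 .$$

The gap $d$ has cancelled, so this bound holds for every rule for revisiting points.

By (14), one query supplies total information at most $(1+O(\delta))\,\eta\Phi/2$. Let $I_{i,t}$ be the Fisher information in direction $\partial_{i,t}$ of all observations through round $t$, averaged over $\theta$. Then

$$\sum_i\sum_{\delta B<t\le T}I_{i,t}\le(1+O(\delta))\,\frac{\eta\Phi}2\,\big(NT+o_D(1)\big).\tag{18}$$

**Step 4: combining the bounds.** Lemma 8 gives $\mathbb E(\hat m_{i,t}-m_{i,t})^2\ge S^2/(I_{i,t}+J)$. At least $(1-\delta)T$ rounds satisfy $t>\delta B$. By (15) and Cauchy–Schwarz, the expected loss is, up to $o_D(1)$, at least

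$$\frac{S^2}{2T}\sum_i\sum_{\delta B<t\le T}\frac{p_i^2}{I_{i,t}+J}\ \ge\ \frac{S^2}{2T}\cdot\frac{(1-\delta)^2T^2}{\sum_{i,t}I_{i,t}+LTJ}.$$

By (16)–(18), this is at least $(1-O_L(\xi))\,\eta\Phi/N$ for large $D$. Taking $D$ large enough to absorb the $o_D(1)$ terms completes the proof. ∎

### A.6 Proofs of Corollaries 5 and 6

A nonadaptive monitor can make each of its queries in the round when the queried version appears. It then becomes a monitor for $W=1$ with the same budget and loss. Theorem 4 applies with $\Phi=6\Lambda^2/\pi^2$. Conversely, ROPA with $W=1$ has $R=k$ and is nonadaptive. This proves Corollary 5.

For Corollary 6, take $N=\gamma\eta\Gamma^p/\varepsilon^2$ with fixed $\gamma>0$. Use $p=2$ when $W=1$, and $p=1$ when $W\ge1/\eta$. Then

$$\Lambda=\ln\min\{1/\eta,\sqrt{\gamma\Gamma^p}/\varepsilon\}=(1+o(1))\Gamma .$$

By Theorems 3 and 4, $\mathcal L^*/\varepsilon^2$ tends to $6/(\pi^2\gamma)$ in the first case and to $2/\gamma$ in the second. Since $\mathcal L^*$ is nonincreasing in $N$, the corollary follows. ∎
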